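# A Short Proof of Consistency for Graph Contextualization, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Poux-Berthe, Wells, Koc-Michalska and Rohe (2018) bound the mis-clustering rate of `pairGraphText`, a spectral method for bipartite graphs with node covariates. We give a short proof of their rate. Its main observation is that the thresholded call-response matrix is dominated by its population counterpart, which has low rank. The theorem cannot be proved exactly as printed: a two-block model satisfies all of its assumptions while half of the citizens are mis-clustered. Our version adds one missing noise term to the condition on the threshold and makes two factors in the constant explicit. Examples show that none of these three amendments can be omitted. Several of the printed assumptions turn out to be unnecessary.

## 1. Introduction

Online discussions produce both a graph, which records who responds to what, and text. To study Facebook threads from the 2012 French election, Zhang et al. (2018) introduced `pairGraphText`, which uses both sources to cluster citizens and posts. Their Theorem 5.2 asserts that the method is consistent under a blockmodel with covariates.

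That theorem belongs to a line of work on spectral clustering in blockmodels (Rohe, Chatterjee and Yu, 2011; Qin and Rohe, 2013; Lei and Rinaldo, 2015). Its closest predecessors are Rohe, Qin and Yu (2016), for bipartite graphs without covariates, and Binkiewicz, Vogelstein and Rohe (2017), for covariates on a unipartite graph. Zhou and Amini (2019) give a general treatment of bipartite spectral clustering. We know of no other proof for `pairGraphText`.

In this paper, we derive the rate of Zhang et al. from three standard probability inequalities, without importing any result on random graphs or on clustering. The numbers of blocks and covariates may grow, and the blocks may have any sizes. The printed statement is false in general, so what we prove is a corrected statement. We also give conditions under which it reduces to the printed one.

Section 2 recalls the model and the printed theorem. Section 3 states the corrected theorem. Section 4 compares the two and gives the counterexamples. Section 5 discusses what the result says about the text. The Appendix contains the complete proof.

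## 2. Background

Throughout, $i$ indexes citizens and $j$ indexes posts. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1. The model

**Definition 2.1** (Node Contextualized Stochastic co-Blockmodel, NC-ScBM). Let $Z_C\in\{0,1\}^{N_C\times K_C}$ and $Z_P\in\{0,1\}^{N_P\times K_P}$ assign the citizens and posts to nonempty blocks. Let $B\in[0,1]^{K_C\times K_P}$ have rank $K=\min(K_C,K_P)$. The matrices $A\in\{0,1\}^{N_C\times N_P}$, $X\in\mathbb R^{N_C\times M_C}$ and $Y\in\mathbb R^{N_P\times M_P}$ have mutually independent entries, with means
$$\mathcal A=Z_CBZ_P^T,\qquad \mathcal X=Z_CE_C,\qquad \mathcal Y=Z_PE_P.$$
The largest sub-gaussian norm of an entry of $X-\mathcal X$ or $Y-\mathcal Y$ is $\sigma<\infty$.

Put $N=\max(N_C,N_P)$ and $M=\max(M_C,M_P,2)$. Let $q_c$ and $q_p$ be the largest block sizes on the two sides.

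### 2.2. `pairGraphText` and its mis-clustered nodes

Fix regularizers $\tau_c,\tau_p\ge0$; Section A.6 covers the data-dependent default. Let $D_C$ and $D_P$ be diagonal, with entries $D_i=\sum_jA_{ij}+\tau_c$ and $D_j=\sum_iA_{ij}+\tau_p$. For $h\ge0$ and $\omega>0$, define
$$L=D_C^{-1/2}AD_P^{-1/2},\qquad W=X^TLY,\qquad S=L+hXT_\omega(W)Y^T.$$
Here $W$ is the call-response matrix, and $T_\omega$ keeps the entries larger than $\omega$ and sets the rest to zero. Everything below also holds for thresholding by absolute value.

Replacing $A$ by $\mathcal A$ defines $\mathcal D_C$, $\mathcal D_P$, $\mathcal D_i$, $\mathcal D_j$ and $\mathcal L$. The other population matrices are
$$\mathcal W=\mathcal X^T\mathcal L\mathcal Y,\qquad \mathcal S=\mathcal L+h\mathcal X\mathcal W\mathcal Y^T.$$
Both $\mathcal L$ and $\mathcal S$ are constant on pairs of blocks, so $\mathcal L$, $\mathcal W$ and $\mathcal S$ have rank at most $K$. As in the original theorem, $\mathcal S$ is assumed to have singular values $\lambda_1\ge\dots\ge\lambda_K>0$.

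Let $U_C$ and $\mathcal U_C$ hold the top $K$ left singular vectors of $S$ and $\mathcal S$. A star indicates that every nonzero row has been scaled to unit length. The algorithm solves the k-means problem on the rows of $U_C^*$ with $K_C$ clusters. Let $c_i$ be the centroid assigned to citizen $i$.

The rows of $\mathcal U_C$ take one value $\mu_k$ on each block $k$. Let $O$ be an orthogonal matrix minimizing $\|U_C-\mathcal U_CO\|_F$. Following Rohe, Qin and Yu (2016), citizen $i$ of block $k$ is *mis-clustered* if
$$\|c_i-\mu_l^*O\|\le\|c_i-\mu_k^*O\|\quad\text{for some }l\ne k.$$
We count ties as errors. Call the set of these citizens $\mathcal M_C$. The right singular vectors define $\mathcal M_P$ in the same way.

### 2.3. The printed theorem

Let $\delta>0$ be the smallest of the $\mathcal D_i$ and $\mathcal D_j$. Let $\gamma>0$ be the largest norm of a row or column of $X$, $Y$, $\mathcal X$ or $\mathcal Y$. Fix $\epsilon\in(0,1)$ and put
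$$a=\sqrt{\frac{3\ln(16N/\epsilon)}{\delta}},\qquad \xi=\max\Big(\sigma^2\|L\|_F\sqrt{\ln M},\ \sigma^2\|L\|\ln M,\ \frac{\gamma^2}{\delta}\sqrt{\ln M}\Big).$$
The assumptions of Zhang et al. are equivalent to
$$(1)\ \ a<1,\qquad(2)\ \ \xi=o(\omega),\qquad(3)\ \ h\gamma^2\max(\|\mathcal W\|,\omega)\le a.$$
Orders of random quantities are understood in probability. The printed conclusion is that, for some constant $c_0$ and all large $N$, with probability at least $1-\epsilon$,
$$\frac{|\mathcal M_C|}{N}\le\frac{c_0\,q_cK\ln(16N/\epsilon)}{N\lambda_K^2\delta},\qquad \frac{|\mathcal M_P|}{N}\le\frac{c_0\,q_pK\ln(16N/\epsilon)}{N\lambda_K^2\delta}.\tag{2.1}$$

## 3. Statistical consistency of `pairGraphText`

The proof has four steps.

1. One application of the matrix Bernstein inequality controls the degrees and the edges together, giving $\|L-\mathcal L\|\le7a$.
2. Each fixed bilinear form of $L-\mathcal L$ has size $1/\delta$. This controls the entries of $W-\mathcal W$.
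3. It follows that $\|T_\omega(W)\|_F\le2\sqrt K\|\mathcal W\|$, so the whole text term can be treated as noise.
4. A deterministic lemma bounds the number of mis-clustered nodes by the top $K$ singular values of $S-\mathcal S$.

Three more quantities enter the statement. The first two are
$$\zeta=\max_{s,r}\max\big(\|L^T\mathcal X_{\cdot s}\|,\|LY_{\cdot r}\|\big),\qquad \kappa=\frac{\max(\|X\|,\|Y\|,\|\mathcal X\|,\|\mathcal Y\|)^2}{\gamma^2}.$$
They satisfy $\zeta\le\gamma$ and $1\le\kappa\le M$. The third measures the separation of the population centroids:
$$\eta_C=m_Cd_C\sqrt{q_c/2},\qquad m_C=\min_k\|\mu_k\|,\qquad d_C=\min_{k\ne l}\|\mu_k^*-\mu_l^*\|.$$
We set $d_C=\sqrt2$ if $K_C=1$, and define $\eta_P$ similarly.

If $K_C=K$, then $\eta_C=1$. Indeed, let $n_k$ be the block sizes. The square matrix with rows $\sqrt{n_k}\mu_k$ is orthogonal, so $m_C=q_c^{-1/2}$ and $d_C=\sqrt2$.

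**Theorem 3.1.** *Under the NC-ScBM, fix $\epsilon\in(0,1)$ and put $\omega_*=\max(\omega,\|\mathcal W\|/M)$. Assume*
$$(2')\ \ \Big(\sigma\zeta+\frac{\gamma^2}{\delta}\Big)\sqrt{\ln M}=o(\omega_*),\qquad\qquad(3')\ \ h\gamma^2\|\mathcal W\|\le a.$$
*Then, for all large $N$, with probability at least $1-\epsilon$, the bounds (2.1) hold with $c_0=10^5\kappa^2/\eta_C^2$ for citizens and $c_0=10^5\kappa^2/\eta_P^2$ for posts.*

The bound is void on a side where $\eta=0$. The theorem also holds if $\gamma$ is defined by spectral norms, in which case $\kappa=1$.

**Corollary 3.2.** *The printed theorem holds as stated when $K_C=K_P$, $\kappa$ is bounded (for example, when $M$ is bounded), and either $\sigma\delta=O(\gamma)$ or $M\sigma\gamma\sqrt{\ln M}=o(\|\mathcal W\|)$.*

*Proof.* Since $\zeta\le\gamma$, either alternative together with (2) gives (2′). Also, (3) gives (3′). ∎

**Remark.** When $\gamma$ is at least of order $\sigma\sqrt N$, the first alternative covers every graph with $\delta=O(\sqrt N)$. The second covers graphs of any density when $\mathcal W$ is large.

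## 4. Comparison analysis

### 4.1. Comparison with the original theorem and argument

Theorem 3.1 drops assumption (1) and the restriction $h\gamma^2\omega\le a$. Relative to (2), it asks only for control of one cross term, between the noise of one covariate and the mean of another.

To see this, let $\bar\zeta$ be $\zeta$ with $\mathcal Y$ in place of $Y$. Suppose $v$ has independent centered entries of sub-gaussian norm at most $\sigma$. For fixed $L$, we have $\|Lv\|\le C\sigma(\|L\|_F+t\|L\|)$ with probability at least $1-e^{-t^2}$ (Hsu, Kakade and Zhang, 2012). Conditioning on $A$ and taking a union bound over the columns of $Y-\mathcal Y$ gives
$$\sigma\zeta\sqrt{\ln M}\le\sigma\bar\zeta\sqrt{\ln M}+O_P(\xi).$$
Thus (2) and $\sigma\bar\zeta\sqrt{\ln M}=o(\omega_*)$ imply (2′).

Zhang et al. outline their argument in their Section 5. We compare with that outline, since their supplement was not available to us. It starts by showing that $T_\omega(W)$ estimates $\mathcal W$ entrywise to within $\omega$, and passes from there to the convergence of $S$.

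Our proof needs only an upper bound on the size of $T_\omega(W)$. It therefore requires no estimation guarantee for the thresholded matrix, no concentration of $X$ or $Y$ as matrices, and no inequality for quadratic forms in the covariates. The low rank of $\mathcal W$ supplies exactly the factor $\sqrt K$ that (2.1) allows.

### 4.2. Importance of the cross term

In all three examples, $N_C=N_P=n$ is even, $\epsilon=1/4$, and the citizens form two equal blocks. Assumptions (1)–(3) hold for large $n$, $\delta$ has order $n$, and $\lambda_K$ is bounded below. The printed theorem would therefore give $|\mathcal M_C|=O(\ln n)$ with probability at least $3/4$.

**Example 4.1.** Let $z\in\{\pm1\}^n$ encode two equal blocks on each side. Take $B=I_2$, and let $\tau_c=\tau_p=n/2$, the average degree. The graph is deterministic, $\delta=n$, and
$$L=\mathcal L=\frac{\mathbf 1\mathbf 1^T+zz^T}{2n}.$$
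Let $Y=z$, and let $X=x$ be a vector of independent uniform signs. Then $\mathcal W=0$, $\lambda_2=1/2$, $\gamma^2=n$ and $\xi=O(1)$. Also $\kappa=\eta_C=\eta_P=1$. The choices $\omega=(\ln n)^{1/4}$ and $h=a/(n\omega)$ satisfy (1)–(3).

Consider the event that $\sqrt n/2\le x^Tz\le n^{2/3}$ and $|x^T\mathbf 1|\le n^{2/3}$. By the central limit theorem, its probability tends to $1-\Phi(1/2)>0.3$. On this event, $W=x^Tz/2>\omega$ for large $n$, and
$$S=\frac{\mathbf 1\mathbf 1^T+(z+bx)z^T}{2n},\qquad b=\frac{a\,x^Tz}{\omega}\ge\frac{\sqrt{3\ln n}}{2(\ln n)^{1/4}}\to\infty.$$

The column space of $S$ is spanned by $\mathbf 1$ and $x+z/b$. After an orthogonal change of coordinates, row $i$ of $U_C$ is therefore $((1,x_i)+o(1))/\sqrt n$, uniformly in $i$. The normalized rows form two groups of about $n/2$ points, concentrated at $(1,\pm1)/\sqrt2$. Splitting these groups costs $o(n)$, so the optimal centroids converge to these two points. Hence k-means partitions the citizens by $x_i$.

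Each of the four values of $(x_i,z_i)$ occurs $(1/4+o(1))n$ times, so this partition is no better than a random guess. In the terms of Section 2.2, take $\mathcal U_C=(\mathbf 1,z)/\sqrt n$. Then $\mathcal U_C^TU_C\to\operatorname{diag}(1,0)$, which forces $O=\operatorname{diag}(1,\pm1)+o(1)$. There are no ties, and $|\mathcal M_C|=(1/2+o(1))n$.

This contradicts the printed theorem, even if $c_0$ may depend on $B$, $E_C$, $E_P$, $K$ and $M$. The failure persists if the covariates are centered, if the threshold is two-sided, or if $\gamma$ is defined by spectral norms.

### 4.3. Importance of $\kappa$ and $\eta$

The next two examples also satisfy (2′). In both, $\tau_c=\tau_p=n$, and $S=\mathbf 1\mathbf 1^T/(2n)$ with probability tending to one. Under any fixed rule for breaking ties, the output then does not depend on the blocks. Choose the blocks to split each output cluster as evenly as possible. The correctly clustered members of an output cluster all lie in one block, so $|\mathcal M_C|\ge n/2-1$.

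**Example 4.2** ($\kappa$ is needed). Take two equal blocks on each side. Let all entries of $B$ equal $1$, except $B_{22}=1-n^{-4}$. Then $A=\mathbf 1\mathbf 1^T$ with probability tending to one.

Let $X=Y$ consist of $n/2$ copies of the indicator of the first block. Then $\sigma=0$ and $\gamma^2=\kappa=n/2$. Take $\omega=n/2$, so that $T_\omega(W)=0$. All entries of $\mathcal W$ equal one number of order $n$, so $h=a/(\gamma^2\|\mathcal W\|)$ satisfies (3). In the basis of normalized block indicators,
$$\mathcal S=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{an}{2}\begin{pmatrix}1&0\\0&0\end{pmatrix}+o(1).$$
Since $an\to\infty$, we have $\lambda_2\to1/4$.

**Example 4.3** ($\eta$ is needed). Take $K_C=2$, $K_P=1$, $B=(1,1)^T$, $X=Y=\mathbf 1$, $h=0$ and $\omega=n$. Then $\lambda_1=1/2$ and $\kappa=1$, while $\eta_C=0$. Rohe, Qin and Yu (2016) already point out the difficulty of unequal numbers of blocks, and $\eta$ is modeled on the factors in their bound.

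## 5. Discussion

The rate of Zhang et al. is valid under the amendments of Theorem 3.1, and the proof shows where it comes from. Assumption (3′) gives $\|\mathcal S-\mathcal L\|\le\kappa a$, while the bound is informative only if $\lambda_K>5\kappa a$ (Section A.1). In that range, the $K$th singular value of $\mathcal L$ is within $20\%$ of $\lambda_K$. The theorem thus guarantees that the text does not destroy a signal already present in the graph. Showing that the text improves the clustering would require larger values of $h$.

## Appendix. Proof of Theorem 3.1

### A.1. Tools and a reduction

We use three probability inequalities.

* **Matrix Bernstein** (Tropp, 2012, Theorem 1.4). Let $H_k$ be independent, centered, symmetric $d\times d$ matrices with $\|H_k\|\le R$ and $\|\sum_k\mathbb EH_k^2\|\le v$. Then $\mathbb P(\|\sum_kH_k\|\ge u)\le2d\exp(-u^2/(2v+2Ru/3))$.
* **Hoeffding** (Vershynin, 2018, Theorem 2.6.3). Let $v$ have independent centered entries of sub-gaussian norm at most $\sigma$, and let $b$ be fixed. Then $\mathbb P(|b^Tv|>Ct\sigma\|b\|)\le2e^{-t^2}$.
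* **Exponential Efron–Stein** (Boucheron, Lugosi and Massart, 2003, Corollary 3). Let $f$ be a function of independent variables $V=(V_k)$, and let $f^{(k)}$ be its value after resampling $V_k$. If $\sum_k\mathbb E[(f-f^{(k)})^2\mid V]\le v$ almost surely, then $\mathbb P(|f-\mathbb Ef|>2t\sqrt v)\le2e^{-t^2}$.

By Cauchy–Schwarz,
$$|x^TLy|^2\le\Big(\sum_{ij}A_{ij}x_i^2/D_i\Big)\Big(\sum_{ij}A_{ij}y_j^2/D_j\Big)\le\|x\|^2\|y\|^2.$$
So $\|L\|\le1$, and likewise $\|\mathcal L\|\le1$.

Since $N_Cm_C^2\le K$ and $d_C\le2$, we have $N_C\le2q_cK/\eta_C^2$. The same holds for posts. The theorem is therefore trivial when $\lambda_K\le5\kappa a$. By (3′), $\lambda_K\le1+\kappa a$, so this covers the case $a>1/4$. From now on we assume $a\le1/4$, which implies $\delta\ge48$.

### A.2. The Laplacian

The first lemma follows Oliveira (2009) and Chung and Radcliffe (2011). Using one rank-one matrix per edge, as in Spielman and Srivastava (2011), lets us treat degrees and edges at once.

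**Lemma A.1.** *There is an event $\mathcal E$ of probability at least $1-\epsilon/4$ on which $\|L-\mathcal L\|\le7a$ and every regularized degree is at least half its mean.*

*Proof.* Let $w_{ij}=(e_i/\sqrt{\mathcal D_i},\,e_j/\sqrt{\mathcal D_j})\in\mathbb R^{N_C+N_P}$. Put $G_C=(\mathcal D_C^{-1}D_C)^{1/2}$, and define $G_P$ similarly. Then
$$H:=\sum_{ij}(A_{ij}-\mathcal A_{ij})w_{ij}w_{ij}^T=\begin{pmatrix}G_C^2-I&G_CLG_P-\mathcal L\\(G_CLG_P-\mathcal L)^T&G_P^2-I\end{pmatrix}.$$
We have $\|w_{ij}\|^2\le2/\delta$ and $\|\sum_{ij}\mathcal A_{ij}w_{ij}w_{ij}^T\|\le1+\|\mathcal L\|\le2$. Matrix Bernstein with $R=2/\delta$ and $v=4/\delta$ gives
$$\mathbb P(\|H\|>2a)\le4Ne^{-a^2\delta/3}=\epsilon/4.$$
On $\mathcal E=\{\|H\|\le2a\}$, every block of $H$ has norm at most $2a\le1/2$. The diagonal blocks give the claim on degrees, and also $\|G_C-I\|,\|G_P-I\|\le2a$. Hence $\|G_CLG_P-L\|\le4a+4a^2\le5a$. Adding the bound on the off-diagonal block finishes the proof. ∎

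### A.3. One bilinear form

**Lemma A.2.** *For fixed unit vectors $x,y$ and $t\ge1$,*
$$\mathbb P\big(\mathcal E\cap\{|x^T(L-\mathcal L)y|>Ct/\delta\}\big)\le2e^{-t^2}.$$

*Proof.* Define $\hat L$ like $L$, but with degrees $\hat D_i=\max(D_i,\mathcal D_i/2)$ and $\hat D_j=\max(D_j,\mathcal D_j/2)$. On $\mathcal E$ we have $\hat L=L$, so it suffices to study $f=x^T\hat Ly$.

*Mean.* Write
$$\hat L_{ij}=\frac{A_{ij}\,g(s_i)g(s_j)}{\sqrt{\mathcal D_i\mathcal D_j}},\qquad g(s)=\max(1+s,\tfrac12)^{-1/2},$$
where $s_i=D_i/\mathcal D_i-1$ and $s_j=D_j/\mathcal D_j-1$. Given $A_{ij}=1$, the variables $s_i$ and $s_j$ are independent, with means in $[0,1/\delta]$ and variances at most $1/\delta$. Since $|g(s)-1+s/2|\le Cs^2$ for all $s$, it follows that $|\mathbb E\hat L_{ij}-\mathcal L_{ij}|\le C\mathcal L_{ij}/\delta$. Therefore
$$|\mathbb Ef-x^T\mathcal Ly|\le\frac C\delta\sum_{ij}|x_i|\mathcal L_{ij}|y_j|\le\frac C\delta.$$

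*Fluctuation.* Every row and column of $\hat L$ has norm at most $\sqrt{2/\delta}$. Flipping $A_{ij}$ changes entry $(i,j)$ by at most $2/\delta$. It multiplies the rest of row $i$ by a factor within $1/\hat D_i$ of $1$, and the rest of column $j$ by a factor within $1/\hat D_j$ of $1$. Nothing else changes. So $f$ changes by at most
$$\frac{2|x_iy_j|}{\delta}+\sqrt{\frac2\delta}\,\Big(\frac{|x_i|}{\hat D_i}+\frac{|y_j|}{\hat D_j}\Big).$$
Resampling flips $A_{ij}$ with probability at most $\min(1,A_{ij}+\mathcal A_{ij})$. These probabilities sum to at most $3\hat D_i$ along row $i$, and to at most $3\hat D_j$ along column $j$. The Efron–Stein sum is thus at most
$$3\Big(\frac4{\delta^2}+\frac6\delta\sum_i\frac{x_i^2}{\hat D_i}+\frac6\delta\sum_j\frac{y_j^2}{\hat D_j}\Big)\le\frac{84}{\delta^2}.$$
The exponential Efron–Stein inequality completes the proof. ∎

### A.4. From the similarity matrix to the clusters

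Let $\|H\|_{(K)}$ be the Euclidean norm of the top $K$ singular values of $H$. Equivalently, it is the maximum of $\|HV\|_F$ over matrices $V$ with $K$ orthonormal columns. It is a norm, bounded by both $\sqrt K\|H\|$ and $\|H\|_F$.

The next lemma combines a perturbation bound in the manner of Wedin (1972) with the k-means argument of Rohe, Chatterjee and Yu (2011) and Qin and Rohe (2013).

**Lemma A.3.** *With $\Delta=\|S-\mathcal S\|_{(K)}$, we have $|\mathcal M_C|\le256\,q_c\Delta^2/(\eta_C^2\lambda_K^2)$, and similarly for posts.*

*Proof.* Drop the subscript $C$. Write the singular value decomposition $\mathcal S=\mathcal U\Lambda\mathcal V^T$, and put $Q=I-UU^T$. Since $\mathcal S$ has rank $K$, Weyl's inequality for singular values gives $\sigma_k(QS)=\sigma_{K+k}(S)\le\sigma_k(S-\mathcal S)$. Hence
$$\lambda_K\|Q\mathcal U\|_F\le\|Q\mathcal S\mathcal V\|_F\le\|QS\mathcal V\|_F+\|(S-\mathcal S)\mathcal V\|_F\le2\Delta.$$
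If $\rho_k\in[0,1]$ are the singular values of $U^T\mathcal U$, then
$$\|U-\mathcal UO\|_F^2=2\sum_k(1-\rho_k)\le2\sum_k(1-\rho_k^2)=2\|Q\mathcal U\|_F^2\le8\Delta^2/\lambda_K^2.$$

Let $\hat U$ have rows $c_i$. Three facts finish the proof.

* A mis-clustered citizen of block $k$ has $\|c_i-\mu_k^*O\|\ge d/2$.
* The matrix $\mathcal U^*O$ is feasible for k-means, so $\|\hat U-U^*\|_F\le\|\mathcal U^*O-U^*\|_F$.
* For vectors $u$ and $v\ne0$, we have $\|u^*-v^*\|\le2\|u-v\|/\|v\|$.

Applying them in this order,
$$\frac{d^2}{4}|\mathcal M|\le\|\hat U-\mathcal U^*O\|_F^2\le4\|U^*-\mathcal U^*O\|_F^2\le\frac{16}{m^2}\|U-\mathcal UO\|_F^2\le\frac{128\Delta^2}{m^2\lambda_K^2}.$$
Now substitute $m^2d^2=2\eta^2/q_c$. For posts, transpose. ∎

### A.5. Completing the proof

For each pair of covariates $(s,r)$,
$$W_{sr}-\mathcal W_{sr}=(X-\mathcal X)_{\cdot s}^TLY_{\cdot r}+\mathcal X_{\cdot s}^TL(Y-\mathcal Y)_{\cdot r}+\mathcal X_{\cdot s}^T(L-\mathcal L)\mathcal Y_{\cdot r}.$$
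Apply Hoeffding's inequality to the first term given $(A,Y)$, and to the second given $A$. Apply Lemma A.2 to the third. Take $t^2=\ln(24M^2/\epsilon)$. By a union bound, with probability at least $1-\epsilon/2$, the event $\mathcal E$ holds and
$$\max_{s,r}|W_{sr}-\mathcal W_{sr}|\le Ct\,(\sigma\zeta+\gamma^2/\delta).\tag{A.1}$$
Since $\epsilon$ is fixed, $t=O(\sqrt{\ln M})$. By (2′), for large $N$ the right side is at most $\omega_*/2$ with probability at least $1-\epsilon/2$. We work on the intersection of these two events.

We claim that
$$\|T_\omega(W)\|_F\le2\|\mathcal W\|_F.\tag{A.2}$$
If $\omega_*=\omega$, we use an entrywise comparison familiar from thresholding arguments such as Bickel and Levina (2008). An entry that survives has $|W_{sr}|>\omega$, so $|W_{sr}|\le|\mathcal W_{sr}|+|W_{sr}|/2$. Thus $|W_{sr}|\le2|\mathcal W_{sr}|$, and (A.2) follows. If instead $\omega_*=\|\mathcal W\|/M$, then already $\|W\|_F\le\|\mathcal W\|_F+M\omega_*/2\le2\|\mathcal W\|_F$.

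Because $\mathcal W$ has rank at most $K$, we have $\|\mathcal W\|_F\le\sqrt K\|\mathcal W\|$. Bounding the two text terms separately and using (3′),
$$\begin{aligned}\Delta&\le\sqrt K\,\|L-\mathcal L\|+h\kappa\gamma^2\big(\|T_\omega(W)\|_F+\|\mathcal W\|_F\big)\\&\le7a\sqrt K+3\kappa a\sqrt K\ \le\ 10\kappa a\sqrt K.\end{aligned}$$
Lemma A.3 now gives (2.1), since $a^2=3\ln(16N/\epsilon)/\delta$ and $256\cdot100\cdot3<10^5$. ∎

### A.6. The default regularizers

The algorithm takes $\tau_c$ and $\tau_p$ to be the observed average degrees. Let $\bar\tau_c$ and $\bar\tau_p$ be their means, and compute $\delta$ from these means. Then $\delta\le2\min(\bar\tau_c,\bar\tau_p)$, so the expected number of edges satisfies
$$N_C\bar\tau_c\ge\bar\tau_p\bar\tau_c\ge\delta^2/4.$$
By Chebyshev's inequality, $\tau_c/\bar\tau_c=\tau_p/\bar\tau_p=1+O_P(1/\delta)$.

Suppose $\delta\to\infty$, as it does under (1). Passing to the observed regularizers multiplies all regularized degrees by $1+O_P(1/\delta)$, uniformly. It therefore moves $L$ and $\mathcal L$ by $O_P(1/\delta)$ in spectral norm. This adds $o_P(a)$ to the bound of Lemma A.1 and $O_P(\gamma^2/\delta)$ to (A.1). Theorem 3.1 thus holds for these regularizers as well, with a larger absolute constant.

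## References

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

Binkiewicz, N., Vogelstein, J. T. and Rohe, K. (2017). Covariate-assisted spectral clustering. *Biometrika* 104.

Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities using the entropy method. *Ann. Probab.* 31, 1583–1614.

Chung, F. and Radcliffe, M. (2011). On the spectra of general random graphs. *Electron. J. Combin.* 18.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Oliveira, R. I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. *Advances in Neural Information Processing Systems* 26.

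Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.* 39.

Rohe, K., Qin, T. and Yu, B. (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *Proc. Natl. Acad. Sci.* 113. See also arXiv:1204.2296.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Zhang, Y., Poux-Berthe, M., Wells, C., Koc-Michalska, K. and Rohe, K. (2018). Discovering political topics in Facebook discussion threads with graph contextualization. *Ann. Appl. Stat.* 12, 1096–1123. arXiv:1708.06872.

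Zhou, Z. and Amini, A. A. (2019). Analysis of spectral clustering algorithms for community detection: the general bipartite setting. *J. Mach. Learn. Res.* 20.
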